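# Re-establishing almost perfect monitoring of an i.i.d. source with a mediator: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the theorem of Le Treust and Lasaulce on re-establishing $\varepsilon$-perfect monitoring with a mediator. The alphabets are finite, the source is i.i.d., the channels are memoryless, and the observations satisfy their coloring condition. The theorem then requires the rate $H$ of the mediator's essential information to be at most the common-message capacity $C_0$. No coding theorem is invoked: the signalling step rests on Markov's inequality and the law of large numbers. With probability arbitrarily close to one, the players obtain an $\varepsilon$-perfect observation at any given stage if $H\le C_0$, and at all stages of a block together if $H<C_0$. An example shows that the second guarantee can fail when $H=C_0$. An arbitrarily small fraction of extra channel uses restores it.

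## I. Introduction

What the players of a dynamic game can sustain depends on what they see. Folk theorems are available under almost perfect monitoring [1], [3], but a terminal in a wireless network, for example, often has only a coarse and noisy view of the other terminals. Le Treust and Lasaulce [4] proposed to add a non-strategic mediator, who has its own noisy view and broadcasts to the players over a noisy channel. Their main result [4, Theorem 2] gives two sufficient conditions for $\varepsilon$-perfect monitoring of an i.i.d. source. The first is a coloring condition, under which the mediator tells apart what a player confuses. The second is an inequality $H\le C_0$ between a conditional entropy and a capacity.

How much information theory does this result need? And what happens when $H=C_0$? The proof in [4] treats the coloring and leaves the transmission to a joint source-channel coding theorem. The theorem that fits, with several receivers holding different side information, is due to Tuncel [11] and is proved with typical sequences. It does not give a vanishing block error at $H=C_0$ with one channel use per stage, and Sec. V shows that this is impossible in general.

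We answer both questions within the model of [4]. First, we derive the transmission step from one observation. When a player scores the candidate sequences by a suitably normalized posterior probability, all the wrong candidates together have expected score at most one. If $H<C_0$, the score of the true candidate tends to infinity. Second, we reduce the case $H=C_0$ to the strict case by letting the mediator omit one symbol after a rare run. This costs an arbitrarily small error probability at each stage.

Several ingredients come from earlier work. Coloring confusable symbols goes back to Witsenhausen [12], and Lemma 1 condenses the coloring argument of [4]. One random codeword per source word, with maximum a posteriori decoding, is Gallager's scheme [2, Problem 5.16]. The fact that one code without binning serves all receivers is Tuncel's. The estimate in Lemma 2 is a side-information form of familiar random-coding bounds [9], [7], [10], and we do not claim it as a new inequality. Its unit-mean identity also drives the stochastic decoder of Yassaee, Aref and Gohari [13]. A slightly sharper single-receiver bound is obtained in [8, Corollary 1] from the Poisson matching method of [6]. Our contribution is a complete proof of the monitoring theorem that needs no typical sets, error exponents, randomized decoders or point processes, and that settles the equality case. The related paper [5] addresses another question, namely resilience to deviations when the encoder observes and broadcasts without noise.

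Sec. II fixes the model and Sec. III states the theorem. Sec. IV deduces the perfect and one-shot variants, and Sec. V gives the example at capacity. All proofs are in the Appendix.

## II. System Model

All alphabets are finite and logarithms are in base 2. The players are $i=1,\dots,K$. At stage $t$ the strategic information $a_t\in\mathcal A$, typically an action profile, is drawn from a law $p$. Player $i$ observes $s_{i,t}\in\mathcal S_i$, drawn from $g_i(\cdot|a_t)$. The mediator observes $q_t\in\mathcal Q$, drawn from $m(\cdot|a_t)$. As in [4], the stages are i.i.d., and $q_t$ is independent of each private signal given $a_t$. We drop the index $t$ for a generic stage.

The mediator addresses the players through a memoryless channel
$$f:\mathcal X\longrightarrow\Delta(\mathcal Y_1\times\dots\times\mathcal Y_K),$$
with marginals $f_i$. Its outputs depend on the other variables only through its inputs. Put
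$$C_0=\max_{\mu\in\Delta(\mathcal X)}\ \min_i\ I(X;Y_i),$$
where the input $X$ has law $\mu$. This is the common-message capacity of $f$, but only the formula will be used.

## III. Reconstruction of the $\varepsilon$-Perfect Monitoring

### A. Codes and Reconstruction

The mediator reduces each observation to a color, and then encodes a block of colors.

**Definition 1.** A *code of length $n$* consists of maps
$$h:\mathcal Q\to\mathcal R,\qquad \phi:\mathcal R^n\to\mathcal X^n,\qquad \psi_i:\mathcal Y_i^n\times\mathcal S_i^n\to\mathcal A^n .$$
We write $r_t=h(q_t)$, and $\hat a_{i,t}$ for the $t$-th letter output by $\psi_i$.

**Definition 2.** Rules $d_i:\mathcal S_i\times\mathcal R\to\mathcal A$ are *$\varepsilon$-perfect* for $h$ if, for every $i$ and every $a\in\mathcal A$,
$$\sum_{(s,q):\ d_i(s,h(q))=a} g_i(s|a)\,m(q|a)\ \ge\ 1-\varepsilon .$$

The fibres of $d_i$ are the partition required in the usual definition of $\varepsilon$-perfect monitoring [4, Definition 1]. Given a code and such rules, let
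$$E_t=\{\hat a_{i,t}=d_i(s_{i,t},r_t)\ \text{for all } i\}.$$
This is the event that all players obtain their $\varepsilon$-perfect observation of stage $t$.

**Definition 3.** The mediator *reconstructs the $\varepsilon$-perfect monitoring* if, for every $\delta>0$, there are a code and $\varepsilon$-perfect rules that satisfy one of the following:

- *stagewise:* $\mathbb P(E_t)\ge1-\delta$ for every $t\le n$;
- *blockwise:* $\mathbb P(E_1\cap\dots\cap E_n)\ge1-\delta$.

Definition 3 of [4] asks for $\varepsilon$-perfect monitoring with probability at least $1-\delta$. It does not say whether this event concerns a stage or a block, although the proof in [4] aims at a block. We treat both readings. Under either one, $\mathbb P(\hat a_{i,t}\ne a\mid a_t=a)\le\varepsilon+\delta/p(a)$ whenever $p(a)>0$.

### B. The $(x,y)$-coloring Condition

Following [4], write $a\sim_i b$ when
$$\{s:g_i(s|a)>1/2\}=\{s:g_i(s|b)>1/2\},$$
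and define $a\sim_m b$ in the same way from $m$.

**Definition 4.** The *$(x,y)$-coloring condition*, with $x,y\in[0,1]$, holds if:

- distinct $a,b$ with $a\sim_i b$ for some $i$ never satisfy $a\sim_m b$;
- each $\mathcal S_i$ has a partition indexed by the classes of $\sim_i$, and $\mathcal Q$ has one indexed by the classes of $\sim_m$, such that the cells $S_i(a)$ and $Q(a)$ of the classes of $a$ satisfy

$$g_i(S_i(a)|a)\ge1-x,\qquad m(Q(a)|a)\ge1-y\qquad\text{for all } i,a. \tag{1}$$

The following lemma isolates what is needed from these cells.

**Lemma 1.** *Let $S_i(a)\subset\mathcal S_i$ and $Q(a)\subset\mathcal Q$ be any sets satisfying (1). Suppose that, for all $i$ and all $a\neq b$,*
$$S_i(a)\cap S_i(b)\ne\emptyset\ \Longrightarrow\ h(Q(a))\cap h(Q(b))=\emptyset. \tag{2}$$
*Then there are $(x+y-xy)$-perfect rules for $h$.*

*Proof.* See Appendix A.

### C. The Rate of Essential Information

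Assume the coloring condition. Join $q$ and $q'$ by an edge whenever $q\in Q(a)$ and $q'\in Q(b)$ for some distinct $a,b$ with $a\sim_i b$ for some $i$. This is the bi-auxiliary graph of [4], with the cells $Q(a)$ used as in the proof given there. It has no loop, by the first part of Definition 4.

Let $h$ be any proper coloring of this graph; [4] takes a minimal one. Then (2) holds. Indeed, if the cells $S_i(a)$ and $S_i(b)$ meet, then $a\sim_i b$, so every point of $Q(a)$ is adjacent to every point of $Q(b)$.

**Definition 5.** The *essential information* is $r=h(q)$, and the *essential rate* is $H=\max_i H(r|s_i)$.

The next lemma delivers the essential information to the players. We state it for a general source and channel, so that it also applies to groups of stages.

**Lemma 2.** *Let $(u_t,v_{1,t},\dots,v_{K,t})_{t\ge1}$ be i.i.d., and let $W$ be a memoryless broadcast channel, all on finite alphabets. The encoder sees the $u_t$, and player $i$ sees the $v_{i,t}$ and his own channel output. Suppose that, for some input law $\mu$ of $W$,*
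$$H(u|v_i)<I(X;Y_i)\qquad\text{for every } i .$$
*Then, for every $\delta>0$ and all large $N$, there are a deterministic encoder and deterministic decoders with which all players recover $(u_1,\dots,u_N)$ from $N$ uses of $W$, with probability at least $1-\delta$.*

*Proof.* See Appendix B.

### D. Main Result

**Theorem 1 ($\varepsilon$-PM).** *In the model of Sec. II, assume that the $(x,y)$-coloring condition holds with $x+y-xy\le\varepsilon$, and that $H\le C_0$. Then:*

1. *The mediator reconstructs the $\varepsilon$-perfect monitoring stagewise.*
2. *If $H<C_0$, it does so blockwise.*
3. *It also does so blockwise when $H=C_0$, provided a code for $n$ stages may use the channel up to $(1+\delta)n$ times.*

*Proof.* See Appendix C.

Part 1 is [4, Theorem 2] under the stagewise reading, with its hypotheses unchanged. Parts 2 and 3 give the blockwise reading. Their restrictions at $H=C_0$ cannot simply be dropped, by Proposition 1 below.

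## IV. Perfect and One-shot Reconstruction

The same argument gives the two other sufficiency results of [4]. The first concerns error-free observation.

**Corollary 1 (PM).** *Let $S_i(a)$ and $Q(a)$ be the supports of $g_i(\cdot|a)$ and $m(\cdot|a)$. Suppose that $h$ satisfies (2) for these sets, and that its essential rate satisfies $H\le C_0$. Then parts 1–3 of Theorem 1 hold with $\varepsilon=0$.*

Such an $h$ exists under the painting condition of [4]. This is the sufficiency half of [4, Theorem 3], with the same distinction at $H=C_0$. We make no claim about the converse half.

The second result is [4, Theorem 4], in which no delay is allowed.

**Corollary 2 (one-shot).** *Assume the $(x,y)$-coloring condition, and take $h$ as in Sec. III-C. Suppose that there are inputs $\xi(r)\in\mathcal X$ and partitions $(Y_i^r)_{r\in\mathcal R}$ of the sets $\mathcal Y_i$ with $f_i(Y_i^r|\xi(r))\ge1-z$ for all $i,r$, where $z\in[0,1]$. Then, after one channel use, each player identifies each $a$ with probability at least $(1-x)(1-y)(1-z)$.*

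*Proofs.* See Appendix D.

## V. An Erasure Channel at Capacity

Block errors generally persist at a rate exactly equal to capacity [7]. Here is an elementary instance within the model.

A transmitter picks one of two power levels uniformly at random. The players' private signals are constant, and the mediator observes $q=a$. The coloring condition holds with $x=y=0$. The graph is a single edge, so $r$ is a copy of $a$ and $H=1$.

The channel has four inputs. Each input reaches all players intact with probability $1/2$, and is otherwise erased for all of them. Thus $I(X;Y_i)=H(X)/2$, and $C_0=1=H$.

**Proposition 1.** *In this example, for every $\varepsilon<1$, every code of any length $n$ and all $\varepsilon$-perfect rules,*
$$\mathbb P(E_1\cap\dots\cap E_n)\le 7/8 .$$

*Proof.* See Appendix E.

So the blockwise reading of [4, Theorem 2], with exactly one channel use per stage, is false at equality. The stagewise reading remains true by Theorem 1.

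## VI. Concluding Remarks

For an i.i.d. source and memoryless channels on finite alphabets, the sufficient conditions of [4] follow from three elementary facts. Disjoint rectangles identify the strategic information. Wrong candidates have total expected score at most one. Omitting a symbol after a rare run lowers a positive conditional entropy strictly. As in [4], the players are assumed to follow the law $p$. Whether an equally short argument can handle a deviating player, as studied in [5], is a natural next question.

## Appendix

### A. Proof of Lemma 1

Fix $i$. By (2), the rectangles $S_i(a)\times h(Q(a))$, for $a\in\mathcal A$, are pairwise disjoint. Let $d_i$ equal $a$ on the rectangle of $a$, and be arbitrary elsewhere. Given $a$, the rule is correct whenever $s_i\in S_i(a)$ and $q\in Q(a)$. By (1) and conditional independence, this has probability at least $(1-x)(1-y)=1-(x+y-xy)$. ∎

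### B. Proof of Lemma 2

Bold letters denote words of length $N$, and laws are extended to words as products. For each possible source word $\mathbf w$, draw a codeword $\phi(\mathbf w)$ with i.i.d. letters of law $\mu$. The codewords are independent of each other and of the source. The encoder sees $\mathbf u$ and sends $\mathbf X=\phi(\mathbf u)$.

Fix a player. Let $\mathbf v$ be his side information, $\mathbf Y$ his channel output, $W_i$ his marginal channel, and $\nu$ the output law of $W_i$ under $\mu$. He chooses a word $\mathbf w$ with the highest score
$$L(\mathbf w)=P(\mathbf w|\mathbf v)\,\frac{W_i(\mathbf Y|\phi(\mathbf w))}{\nu(\mathbf Y)},$$
where $P$ is the conditional law of $\mathbf u$ given $\mathbf v$. Ties are broken by a fixed order. Almost surely the scores are defined and $L(\mathbf u)>0$.

*The wrong words.* Condition on $Z=(\mathbf u,\mathbf v,\mathbf X,\mathbf Y)$, which determines $L(\mathbf u)$. For $\mathbf w\ne\mathbf u$, the codeword $\phi(\mathbf w)$ still has law $\mu$, so the fraction in $L(\mathbf w)$ has mean one. Hence
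$$\mathbb E\Big[\sum_{\mathbf w\ne\mathbf u}L(\mathbf w)\,\Big|\,Z\Big]=\sum_{\mathbf w\ne\mathbf u}P(\mathbf w|\mathbf v)\le1 .$$
An error requires this sum of scores to reach $L(\mathbf u)$. By Markov's inequality,
$$\mathbb P(\text{error})\le\mathbb E\min\{1,\,1/L(\mathbf u)\}. \tag{3}$$

*The true word.* All codewords have the same law, so $(\mathbf X,\mathbf Y)$ is independent of $(\mathbf u,\mathbf v)$ and has i.i.d. letters. Therefore
$$\log L(\mathbf u)=\sum_{t=1}^N\Big(\log P(u_t|v_t)+\log\frac{W_i(Y_t|X_t)}{\nu(Y_t)}\Big)$$
is a sum of bounded i.i.d. terms with mean $I(X;Y_i)-H(u|v_i)>0$. By the law of large numbers, $L(\mathbf u)\to\infty$ in probability, so the right side of (3) tends to zero.

Sum over the $K$ players. For large $N$, the probability that some player errs is at most $\delta$ on average over the codebook. It is therefore at most $\delta$ for some fixed codebook. ∎

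### C. Proof of Theorem 1

Take the rules $d_i$ of Lemma 1, which are $\varepsilon$-perfect. Player $i$ will form an estimate $\hat r_{i,t}$ of $r_t$ and output $\hat a_{i,t}=d_i(s_{i,t},\hat r_{i,t})$. Then $E_t$ occurs whenever all players estimate $r_t$ correctly.

If $H=0$, then $r_t$ is almost surely a function of each $s_{i,t}$, and nothing needs to be sent. So assume $0<H\le C_0$, and let $\mu$ attain $C_0$.

*Part 2.* Apply Lemma 2 with $u=r$, $v_i=s_i$ and $W=f$.

For the other two parts, let $W$ consist of $\ell+1$ uses of $f$, with i.i.d. inputs of law $\mu$. Its mutual information is at least $(\ell+1)C_0$ for every player. Lemma 2 thus applies as soon as $H(u|v_i)<(\ell+1)C_0$ for all $i$.

*Part 3.* Take $\ell\ge1/\delta$ and cut the stages into groups of $\ell$. Let $u$ and $v_i$ list the colors and the private signals of a group. Then $H(u|v_i)\le\ell C_0<(\ell+1)C_0$. Lemma 2 delivers all the colors with probability at least $1-\delta$, using the channel $1+1/\ell\le1+\delta$ times per stage.

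*Part 1.* Since $H>0$, some color $\rho$ has probability $\pi\in(0,1)$. Take $\ell\ge1$ with $\pi^\ell\le\delta/2$, and cut the stages into groups of $\ell+1$. For each group, put $v_i=(s_{i,1},\dots,s_{i,\ell+1})$ and
$$u=(r_1,\dots,r_\ell,r'),\qquad r'=\begin{cases}\rho&\text{if } r_1=\dots=r_\ell=\rho,\\ r_{\ell+1}&\text{otherwise.}\end{cases}$$
The last stage of a group is independent of the first $\ell$, so the chain rule gives
$$H(u|v_i)=\ell\,H(r|s_i)+(1-\pi^\ell)\,H(r|s_i)\le(\ell+1-\pi^\ell)\,C_0<(\ell+1)C_0 .$$
By Lemma 2, all players recover the words $u$ of all the groups with probability at least $1-\delta/2$, using the channel exactly once per stage. They take the decoded letters as their estimates. At any given stage $t$, the corresponding letter of $u$ differs from $r_t$ with probability at most $\pi^\ell\le\delta/2$. Hence $\mathbb P(E_t)\ge1-\delta$ for every $t$. ∎

### D. Proofs of Corollaries 1 and 2

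For Corollary 1, the supports satisfy (1) with $x=y=0$, so Lemma 1 gives $0$-perfect rules. Appendix C uses the coloring condition only through these rules, and so applies unchanged.

For Corollary 2, the mediator sends $\xi(r)$. Player $i$ takes for $\hat r_i$ the index of the cell containing his channel output, and outputs $d_i(s_i,\hat r_i)$. Given $(a,s_i,q)$, we have $\hat r_i=r$ with probability at least $1-z$. Multiply this by the bound $(1-x)(1-y)$ of Lemma 1. ∎

### E. Proof of Proposition 1

Here $d_1(s_1,h(q))$ is a function of $a$. Since $\varepsilon<1$, it must equal $a$. So $E_1\cap\dots\cap E_n$ requires player 1 to recover the uniform word $(a_1,\dots,a_n)$.

Condition on the erasure pattern, which is independent of this word, and let $k$ be the number of unerased uses. Player 1 has at most $4^k$ possible observations, so he is right with probability at most $4^k/2^n$. This is at most $1/2$ when $2k<n$.

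Whatever happens in the first $n-1$ uses, at most one outcome of the last use gives $2k=n$. So $\mathbb P(2k=n)\le1/2$, and by symmetry $\mathbb P(2k<n)\ge1/4$. The error probability is therefore at least $1/8$. ∎
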